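# Sharp relaxation conditions and arbitrary control for extended block Kaczmarz and Jacobi projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carp, Pomparău and Popa proved that the stationary extended block Kaczmarz and Jacobi algorithms solve inconsistent least squares problems without rank assumptions on the blocks. We remove stationarity in two ways. First, when iteration $k$ uses one relaxation parameter $\omega_k\in[0,2]$ for both rows and columns, we determine exactly for which sequences each algorithm solves every least squares problem. For the Kaczmarz algorithm the condition is $\sum_{l<k}\omega_l(2-\omega_l)/\ln(2+\sum_{l<k}\omega_l)\to\infty$. Second, under a uniform condition on the direction and length of the steps, we prove convergence for every order of the blocks and every choice of weights, including adaptive extrapolation. The limit is a least squares solution if the blocks of infinite total weight span the row and column spaces.

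Key Words: Inconsistent least squares problem; extended block Kaczmarz algorithm; extended block Jacobi algorithm; variable relaxation; arbitrary control.

Mathematics Subject Classification: 65F10, 65F20.

## 1 Introduction

A linear system $Ax=b$ built from measured data usually has no solution. One then looks for $x\in\mathbb R^n$ such that

$$\|Ax-b\|=\min\{\|Az-b\|,\ z\in\mathbb R^n\}. \tag{1}$$

Here $A\ne0$ is a real $m\times n$ matrix and $b\in\mathbb R^m$. We write $A^\dagger$, $\mathcal R(A)$, $\mathcal N(A)$ for the Moore-Penrose pseudoinverse, range and null space, $P_S$ for the orthogonal projector onto a subspace $S$, and $\rho$ for the spectral radius. Norms are Euclidean for vectors and spectral for matrices. The solution of (1) closest to an initial vector $x^0$ is

$$x^*=P_{\mathcal N(A)}x^0+A^\dagger b.$$

Extended projection methods approximate $x^*$ by two coupled iterations. The first acts on the columns and removes the inconsistent part of $b$. The second acts on the rows, with the corrected right hand side. Block Kaczmarz and Jacobi methods of this type were introduced in [14]. Using the general scheme of [11], Carp, Pomparău and Popa [5] proved their convergence for blocks of any rank. Convergence is also known for almost cyclic and maximal residual choices of single rows and columns [12], and for random choices [17], including random blocks [6, 10] and adaptive step sizes [16]. In these results the rule that selects the blocks, called the *control*, makes the error of the column iteration decay geometrically, at least in expectation.

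More is known when the right hand side is fixed. For consistent problems, block-iterative projections converge if each block has infinite total weight [1]. Relaxed projections onto finitely many affine subspaces, taken in any order with relaxations in $[0,2-\varepsilon]$, have bounded orbits [2, 3, 8]. This remains true under string averaging and under summable perturbations [15]. For linear subspaces and relaxations in $[\varepsilon,2-\varepsilon]$, the orbits have finite length [7].

In this paper we first let both iterations use a common sequence of relaxation parameters in $[0,2]$. Theorems 2 and 3 give necessary and sufficient conditions for the Kaczmarz and Jacobi algorithms to converge to $x^*$ on all problems. The condition $\sum\omega_k(2-\omega_k)=\infty$, which suffices for each iteration alone, does not even keep the extended Kaczmarz iterates bounded.

We then remove the assumptions on the control. Theorem 4 shows that the iterates converge whenever the steps satisfy the uniform conditions (2)-(3) below. Under spanning conditions on the blocks actually used, it identifies the limit as $x^*$ and gives an error bound. Convergence in the special case of one exact block projection per step, with relaxations in $[\varepsilon,2-\varepsilon]$, could also be derived from [7]. In our setting the steps may be nonlinear and the orbits may have infinite length, so a different argument is needed.

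Section 2 describes the algorithms and recalls the result of [5]. Section 3 contains the three theorems and examples concerning their assumptions.

## 2 Extended block algorithms for the least squares problem

Let $A_1,\dots,A_p$ be nonzero submatrices formed by rows of $A$, such that every nonzero row occurs in at least one of them. For $c\in\mathbb R^m$, let $c_i$ be the subvector corresponding to $A_i$. Let $B_1,\dots,B_q$ be such a family for $A^T$. The blocks may overlap and may have any rank. We put

$$P_i=A_i^\dagger A_i,\qquad \phi_j=B_j^\dagger B_j,\qquad E=\sum_{i=1}^pP_i,\qquad D=\sum_{j=1}^q\phi_j,$$

$$Q(\omega)=(I-\omega P_1)\cdots(I-\omega P_p),\qquad \Phi(\omega)=(I-\omega\phi_1)\cdots(I-\omega\phi_q).$$

Thus $P_i$ is the orthogonal projector onto $L_i=\mathcal R(A_i^T)$. The first two algorithms depend on a sequence $\omega_k\in[0,2]$.

**Extended Block Kaczmarz Algorithm (EBK)**

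*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.

*Iterative step:* For $k\ge0$,

$$y^{k+1}=\Phi(\omega_k)y^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=(f_1\circ\dots\circ f_p)(x^k),$$

where $f_i(x)=x+\omega_kA_i^\dagger(b_i^{k+1}-A_ix)$.

**Extended Block Jacobi Algorithm with Relaxation Parameters (EBJRP)**

*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.

*Iterative step:* For $k\ge0$,

$$y^{k+1}=y^k-\frac{\omega_k}{\rho(D)}Dy^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=x^k+\frac{\omega_k}{\rho(E)}\sum_{i=1}^pA_i^\dagger(b_i^{k+1}-A_ix^k).$$

**Theorem 1.** *[5] Suppose that $A$ has no zero row or column and that the blocks partition the rows and the columns. Then $x^k\to x^*$ for EBK with $\omega_k=1$. The same holds for EBJRP with constant parameters in $(0,2)$, which may differ between the column and row iterations.*

To describe arbitrary control, fix $\gamma,\varepsilon\in(0,1]$. Consider a consistent system $Mx=c$ with row blocks $M_i$, and let $r_i=M_i^\dagger(c_i-M_ix)$ be the exact block corrections at $x$. A step $x^+=x+\sum_it_ig_i$ with weights $t_i\ge0$ is called *admissible* if

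$$g_i\in\mathcal R(M_i^T),\qquad \|g_i\|\le\|r_i\|,\qquad \langle g_i,r_i\rangle\ge\gamma\|r_i\|^2, \tag{2}$$

$$\Big\|\sum_it_ig_i\Big\|^2\le(2-\varepsilon)\sum_it_i\langle g_i,r_i\rangle. \tag{3}$$

The exact corrections $g_i=r_i$ satisfy (2). So do the vectors $g_i=M_i^T(c_i-M_ix)/\|M_i\|^2$, which need no pseudoinverse, with $\gamma=\min_i(\|M_i\|\|M_i^\dagger\|)^{-2}$. Inequality (3) is required only at the current point, and the weights need not be bounded.

**Extended Algorithm with Arbitrary Control (EAC)**

*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.

*Iterative step:* For $k\ge0$, obtain $y^{k+1}$ from $y^k$ by an admissible step for $A^Ty=0$, with weights $s_j^k$. Set $b^{k+1}=b-y^{k+1}$. Obtain $x^{k+1}$ from $x^k$ by an admissible step for $Ax=b^{k+1}$, with weights $t_i^k$.

All choices may depend on the previous iterates. Zero weights are allowed, so row and column steps can be interleaved in any way. Changing partitions are covered by listing all the blocks that occur.

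For all three algorithms we use the variables

$$v^k=y^k-P_{\mathcal N(A^T)}b,\qquad e^k=x^k-x^*,\qquad z^k=-A^\dagger v^{k+1}.$$

By induction, $v^k\in\mathcal R(A)$ and $e^k\in\mathcal R(A^T)$. Hence $A(x^*+z^k)=b^{k+1}$. The corrected systems are therefore consistent, and

$$A_i^\dagger(b_i^{k+1}-A_ix)=-P_i(x-x^*-z^k),\qquad \phi_jy^k=\phi_jv^k. \tag{4}$$

## 3 Main results

We call a sequence $(\omega_k)\subset[0,2]$ *universal* for EBK, or for EBJRP, if $x^k\to x^*$ for all $A$, all block families, all $b$ and all $x^0$. Put

$$\delta(\omega)=\omega(2-\omega),\qquad \Omega_k=\sum_{l<k}\omega_l,\qquad \Delta_k=\sum_{l<k}\delta(\omega_l).$$

Note that $\Delta_k\le2\Omega_k$. With $Q_k=Q(\omega_k)$, relation (4) turns EBK into

$$v^{k+1}=\Phi(\omega_k)v^k,\qquad e^{k+1}=Q_ke^k-(I-Q_k)A^\dagger v^{k+1}. \tag{5}$$

We need three lemmas. The first is a standard estimate, included for completeness.

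**Lemma 1.** *For $\omega,\omega'\in[0,2]$ we have $\|Q(\omega)\|\le1$ and $\|Q(\omega)-Q(\omega')\|\le p|\omega-\omega'|$. There is $c>0$, independent of $\omega$, such that the restrictions of $Q(\omega)$ to $\mathcal R(A^T)$ and of $\Phi(\omega)$ to $\mathcal R(A)$ have norm at most $\exp(-c\delta(\omega))$.*

*Proof.* The factors of $Q(\omega)$ have norm at most one. This gives the first assertion, and changing one factor at a time gives the second.

In the computation of $Q(\omega)e$, let $w_i$ be the vector on which $I-\omega P_i$ acts, and let $a_i=\|P_iw_i\|$. Then

$$\|e\|^2-\|Q(\omega)e\|^2=\delta(\omega)\sum_ia_i^2.$$

Since $\|e-w_i\|\le2\sum_{l\ne i}a_l$, we have $\|P_ie\|\le2\sum_la_l$. Hence $\langle Ee,e\rangle\le4p^2\sum_la_l^2$. As $E$ is positive definite on $\mathcal R(A^T)$, the bound for $Q(\omega)$ follows. The same proof applies to $\Phi(\omega)$. □

The next two lemmas concern the positive definite matrix

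$$A=J+\sigma I,\qquad\sigma>0, \tag{6}$$

where $J$ is the $3\times3$ matrix of ones. The blocks are the single rows and columns in their natural order. In this case $\Phi(\omega)=Q(\omega)$ and $v^k=y^k$. The matrix $G=Q(2)$ is a product of three reflections.

**Lemma 2.** *For every $\theta\in(0,1/4]$ there are $\sigma>0$ and a unit vector $y$ such that, for every sequence $(\omega_k)\subset[0,2]$ and every $k$,*

$$\|Q_{k-1}\cdots Q_0y\|\ge\exp(-4\theta\Delta_k).$$

*Proof.* The matrix $G$ is orthogonal with determinant $-1$, so it has an eigenvector for the eigenvalue $-1$. Let $\Pi$ be the orthogonal projector onto its span and let $\Pi'=I-\Pi$. Both commute with $G$.

As $\sigma\to0$, each $P_i$ tends to $\Pi_0=J/3$. The coefficients of the polynomial $Q=Q(\omega)$ therefore tend to those of $I-\Pi_0+(1-\omega)^3\Pi_0$. In particular $G\to I-2\Pi_0$, which implies $\Pi\to\Pi_0$. Consider the matrix polynomials

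$$\Pi'Q\Pi,\qquad \Pi Q\Pi',\qquad \Pi Q\Pi-(1-\omega)^3\Pi,\qquad (\Pi'Q\Pi')^T(\Pi'Q\Pi')-\Pi'.$$

They have degree at most six and vanish at $\omega=0$ and $\omega=2$, so they are divisible by $\delta=\delta(\omega)$. Their coefficients, and thus those of the quotients, tend to zero with $\sigma$. Fix $\sigma$ so small that all four have norm at most $\theta\delta$ on $[0,2]$. Since $|1-\omega|^3\le1-\delta$, every vector $w$ satisfies

$$\|\Pi'Qw\|\ge(1-\theta\delta)\|\Pi'w\|-\theta\delta\|\Pi w\|,$$

$$\|\Pi Qw\|\le(1-\delta+\theta\delta)\|\Pi w\|+\theta\delta\|\Pi'w\|.$$

Let $\Psi(w)=\|\Pi'w\|-\|\Pi w\|$. Subtracting and using $4\theta\le1$, we get $\Psi(Qw)\ge(1-2\theta\delta)\Psi(w)$. Now take a unit vector $y$ with $\Pi y=0$ and iterate. The conclusion follows from $1-2\theta\delta\ge\exp(-4\theta\delta)$ and $\|w\|\ge\Psi(w)$. □

**Lemma 3.** *For each matrix (6) there are $\eta,\mu>0$ with the following property. If $l\le l'$ and $\Delta_{l'}-\Delta_l\le\eta$, then the EBK iterates satisfy*

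$$\|e^l\|+\|e^{l'}\|\ge\mu N\|y^l\|,$$

*where $N$ is the number of indices $\nu\in[l,l')$ with $\omega_\nu>1$.*

*Proof.* We may assume $N\ge1$. By (5), $e^{l'}=Q_{l'-1}\cdots Q_le^l-Fy^l$, where

$$F=\sum_{\nu=l}^{l'-1}Q_{l'-1}\cdots Q_{\nu+1}(I-Q_\nu)A^{-1}Q_\nu\cdots Q_l.$$

It suffices to show that $\|Fy\|\ge\mu N\|y\|$ for all $y$.

Put $\hat\omega_\nu=0$ if $\omega_\nu\le1$, and $\hat\omega_\nu=2$ otherwise. Replacing each $\omega_\nu$ by $\hat\omega_\nu$ changes $F$ into

$$\hat F=\sum_{j=1}^NG^{N-j}(I-G)A^{-1}G^j=(I-G)G^N\sum_{j=1}^N(G^j)^TA^{-1}G^j.$$

The last sum is symmetric, with eigenvalues at least $N/\|A\|$. Moreover, $I-G$ is invertible. Indeed, if $Gw=w$, the displacements made by the three reflections add up to zero. They are multiples of linearly independent rows, so each is zero. Thus $Aw=0$ and $w=0$. Consequently,

$$\|\hat Fy\|\ge2\mu N\|y\|,\qquad\text{where }\ 2\mu=\big(\|A\|\,\|(I-G)^{-1}\|\big)^{-1}.$$

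Since $|\omega_\nu-\hat\omega_\nu|\le\delta(\omega_\nu)$, Lemma 1 gives $\sum_{\nu=l}^{l'-1}\|Q_\nu-Q(\hat\omega_\nu)\|\le3\eta$. The terms of $F$ with $\omega_\nu\le1$ become zero after the replacement, and their norms add up to at most $3\eta\|A^{-1}\|$. Each of the other $N$ terms changes by at most $6\eta\|A^{-1}\|$ through the two outer products, and by at most $3\eta\|A^{-1}\|$ through $I-Q_\nu$. Hence $\|F-\hat F\|\le12N\eta\|A^{-1}\|$, and we take $\eta=\mu/(12\|A^{-1}\|)$. □

**Theorem 2.** *A sequence $(\omega_k)\subset[0,2]$ is universal for EBK if and only if*

$$\lim_{k\to\infty}\frac{\Delta_k}{\ln(2+\Omega_k)}=\infty. \tag{7}$$

*If $\Delta_k\to\infty$ but (7) fails, there are a matrix of the form (6) and a vector $b$ for which $(x^k)$ is unbounded for every $x^0$.*

*Proof.* Iterating (5) and using Lemma 1, which also gives $\|I-Q_l\|\le p\omega_l$, we obtain

$$\|e^k\|\le\exp(-c\Delta_k)\big(\|e^0\|+p\|A^\dagger\|\|v^0\|\,\Omega_k\big).$$

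Under (7) the right hand side tends to zero.

Conversely, suppose that (7) fails. If $(\Delta_k)$ is bounded, take $A$ and $y$ from Lemma 2, with $b=0$ and $x^0=y$. Then $x^k=Q_{k-1}\cdots Q_0y$ stays away from $x^*=0$.

Now let $\Delta_k\to\infty$, so that $\Omega_k\to\infty$. There are $K>0$ and infinitely many $k$ with

$$\Delta_k\le K\ln(2+\Omega_k). \tag{8}$$

Apply Lemma 2 with $\theta=\min\{1/4,1/(8K)\}$ and take $b=y$. For each $k$ satisfying (8), we have $\|y^l\|\ge(2+\Omega_k)^{-1/2}$ for all $l\le k$.

Since $\omega\le\delta(\omega)$ on $[0,1]$, at least $(\Omega_k-\Delta_k)/2$ indices $\nu<k$ satisfy $\omega_\nu>1$. Group the indices $\nu<k$ by the value of $\lfloor\Delta_\nu/\eta\rfloor$. There are at most $1+\Delta_k/\eta$ groups, and each is an interval $\{l,\dots,l'\}$ with $\Delta_{l'}-\Delta_l<\eta$. Choose the group with the most parameters greater than one. Lemma 3, which does not count the index $l'$, yields

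$$\|e^l\|+\|e^{l'}\|\ge\frac{\mu}{\sqrt{2+\Omega_k}}\left(\frac{\Omega_k-\Delta_k}{2+2\Delta_k/\eta}-1\right).$$

The right hand side tends to infinity along the indices satisfying (8). □

The Jacobi algorithm has a different criterion.

**Theorem 3.** *A sequence $(\omega_k)\subset[0,2]$ is universal for EBJRP if and only if*

$$\Delta_k\to\infty\qquad\text{and}\qquad\Omega_k\prod_{l<k}|1-\omega_l|\to0. \tag{9}$$

*Proof.* Put $\hat E=E/\rho(E)$ and $\hat D=D/\rho(D)$. By (4),

$$v^{k+1}=(I-\omega_k\hat D)v^k,\qquad e^{k+1}=(I-\omega_k\hat E)e^k-\omega_k\hat EA^\dagger v^{k+1}.$$

These two symmetric matrices have their eigenvalues in $(0,1]$ on $\mathcal R(A^T)$ and $\mathcal R(A)$, respectively. Expanding in eigenvectors, we see that $e^k$ is a finite combination, with fixed vector coefficients, of products $\prod_{\nu<k}(1-\omega_\nu a)$ and sums

$$H_k(a,a')=\sum_{l<k}\omega_l\prod_{l<\nu<k}(1-\omega_\nu a)\prod_{\nu\le l}(1-\omega_\nu a'),$$

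where $a,a'\in(0,1]$.

Assume (9). Since $(1-\omega a)^2\le1-a\delta(\omega)$, every product $\prod_{l\le\nu<k}(1-\omega_\nu a)$ with $l$ fixed tends to zero. We also have $|1-\omega a|\le\exp(-a(1-a)\omega)$. There are three cases for $H_k$.

If $a'<1$, put $c=a'(1-a')$. The terms of $H_k$ are dominated by $\omega_l\exp(-c\Omega_{l+1})$, whose sum is at most $1/c$. Dominated convergence gives $H_k\to0$.

If $a<1$, put $c=a(1-a)$. The coefficients $\omega_l\prod_{l<\nu<k}(1-\omega_\nu a)$ tend to zero for fixed $l$, and their absolute values add up to at most $\exp(2c)/c$. They multiply a sequence that tends to zero as $l\to\infty$. Again $H_k\to0$.

Finally, $H_k(1,1)=\Omega_k\prod_{l<k}(1-\omega_l)\to0$ by (9). This proves sufficiency.

For necessity, use the single rows and columns of

$$A=\begin{bmatrix}1&1\\-t&t\end{bmatrix},\qquad0<t\le1.$$

Here $\hat E=I$ and $\hat D=\operatorname{diag}(1,t^2)$. For $b=(0,1)^T$ and $x^0=A^{-1}b$ we get $e^k=-H_k(1,t^2)A^{-1}b$. The choice $t=1$ shows that the second condition in (9) is necessary.

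Suppose that $(\Delta_k)$ is bounded, and recall that $(1-\omega)^2=1-\delta(\omega)$. If no $\omega_l$ equals one, then $\prod_l|1-\omega_l|>0$, and convergence to $x^*$ fails for $b=0$, $x^0\ne0$. Otherwise there is a last index $l_0$ with $\omega_{l_0}=1$. For $k>l_0$,

$$H_k(1,t^2)=\prod_{\nu\le l_0}(1-\omega_\nu t^2)\prod_{l_0<\nu<k}(1-\omega_\nu)\ \sum_{l=l_0}^{k-1}\omega_l\prod_{l_0<\nu\le l}\frac{1-\omega_\nu t^2}{1-\omega_\nu}.$$

The parameters $\omega_\nu$ with $\nu>l_0$ are bounded away from one. So we can choose $t<1$ close to one such that the first product is nonzero and all the quotients are positive. The sum is then at least one, and the second product is bounded away from zero. Hence $e^k\not\to0$. □

**Remark 1.** Let $\omega_k=2-a/(k+2a)$ with $a>0$. Then $\Delta_k\sim2a\ln k$, so by Lemma 1 the ordinary block Kaczmarz method solves every consistent system. However, this sequence is never universal for EBK, and it is universal for EBJRP exactly when $a>1$. A sequence equal to $2-(\ln\ln k)/k$ for large $k$ is universal for both. If $\sup_k\omega_k<2$, both (7) and (9) reduce to $\sum_k\omega_k=\infty$.

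We now turn to EAC. By (4), with $h_i=-g_i$, each row step has the form

$$\begin{gathered}e^+=e-d,\qquad d=\sum_it_ih_i,\qquad u=e-z,\qquad\|d\|^2\le(2-\varepsilon)\langle d,u\rangle,\\ h_i\in L_i,\qquad\|h_i\|\le\|P_iu\|,\qquad\langle h_i,u\rangle\ge\gamma\|P_iu\|^2.\end{gathered} \tag{10}$$

The column steps have the same form for $A^T$, with $e=v^k$ and $z=0$. We shall construct one function that does not increase under any step (10) with $\|z\|\le1$. The idea of working through the subspaces spanned by subfamilies comes from the boundedness proofs in [4, 8].

Let $X=\mathcal R(A^T)$. Let $\mathcal S$ be the finite set of all sums of some of the $L_i$, including $\{0\}$. For $S\in\mathcal S$, let $\ell(S)$ be the largest number of strict inclusions in a chain from $\{0\}$ to $S$ within $\mathcal S$. Then $\ell(X)\le\min\{p,\operatorname{rank}A\}$. There is $\kappa\ge1$ such that

$$\|P_{S+L_i}w\|\le\kappa\|P_iw\|\qquad\text{for all }S\in\mathcal S,\ 1\le i\le p,\ w\in S^\perp. \tag{11}$$

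Indeed, $P_{S+L_i}w$ belongs to $(S+L_i)\cap S^\perp$, on which $P_i$ is injective, and $P_iP_{S+L_i}w=P_iw$. Define

$$\Lambda=\frac{403\kappa^2}{\gamma^2\varepsilon},\qquad c_S=\frac4\varepsilon\Lambda^{\ell(S)},\qquad C=c_X,$$

$$V_S(e)=\|(I-P_S)e\|^2+c_S,\qquad V(e)=\max_{S\in\mathcal S}V_S(e).$$

**Lemma 4.** *Consider a step (10) with $\|z\|\le1$. If $V(e)\le\beta$ and $V_S(e^+)\ge\beta-1$, then*

$$V_S(e)\ge V_S(e^+)+2\sum_{L_i\not\subset S}t_i. \tag{12}$$

*Moreover, every step (10) with $\|z\|\le1$ satisfies $V(e^+)\le V(e)$.*

*Proof.* From (10),

$$\|e\|^2-\|e^+\|^2=2\langle d,u\rangle-\|d\|^2+2\langle d,z\rangle\ge\frac\varepsilon2\|d\|^2-2\|d\|\ge\frac\varepsilon4\|d\|^2-\frac4\varepsilon. \tag{13}$$

Since $V_S(e^+)\ge V_{\{0\}}(e)-1\ge\|e\|^2$, we have $\|e\|^2-\|e^+\|^2+\|P_Se^+\|^2\le c_S$. Together with (13) this gives

$$\frac\varepsilon4\|d\|^2+\|P_Se^+\|^2\le2c_S.$$

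Put $a=\sqrt{c_S/\varepsilon}\ge2$ and $w=(I-P_S)e^+$. Then $\|d\|\le3a$, $\|P_Se^+\|\le3a/2$ and $\|z\|\le a/2$. Therefore

$$\|e-w\|\le5a,\qquad\|u-w\|\le5a. \tag{14}$$

Let $L_i\not\subset S$ and $S'=S+L_i$, so that $c_{S'}\ge\Lambda c_S$. From $V_{S'}(e)\le\beta\le\|e^+\|^2+c_S+1$ and (13) we get

$$\|P_{S'}e\|^2\ge c_{S'}-c_S-1-\frac4\varepsilon\ge(\Lambda-3)c_S\ge\Big(\frac{20\kappa a}{\gamma}\Big)^2.$$

By (11) and (14), it follows that $\|P_iw\|\ge15a/\gamma$ and $\|P_iu\|\ge10a/\gamma$. Hence

$$\langle h_i,w\rangle\ge\langle h_i,u\rangle-5a\|h_i\|\ge\|P_iu\|\big(\gamma\|P_iu\|-5a\big)\ge1.$$

If $L_i\subset S$, then $\langle h_i,w\rangle=0$. Inequality (12) now follows from

$$V_S(e)-V_S(e^+)=\|w+(I-P_S)d\|^2-\|w\|^2\ge2\langle d,w\rangle.$$

Finally, suppose that $V(e^+)>V(e)$. Take $\beta=V(e)$ and $S$ with $V_S(e^+)=V(e^+)$. Then (12) gives $V(e)\ge V(e^+)$, a contradiction. □

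We call the row block $i$ *persistent* if $\sum_kt_i^k=\infty$, and we denote by $W$ the sum of the spaces $L_i$ of the persistent blocks. An interval $[k,l)$ is *complete for the rows* if the spaces $L_i$ with $\sum_{k\le\nu<l}t_i^\nu\ge1$ span $X$. The same terms apply to the columns. We write $W'$ and $C'$ for the analogues of $W$ and $C$ for $A^T$.

We also use the norm

$$|e|=\max_{S\in\mathcal S}\frac{\|(I-P_S)e\|}{\sqrt{2C-c_S}},\qquad\text{which satisfies}\quad\frac{\|e\|}{\sqrt{2C}}\le|e|\le\frac{\|e\|}{\sqrt C}. \tag{15}$$

**Lemma 5.** *Let $(e^k)\subset X$ be generated by steps (10), with arbitrary vectors $z^k$.*

*(i) If $\|z^k\|\le\zeta$ for all $k$, then $\|e^k\|^2\le\|e^0\|^2+C\zeta^2$ and $\limsup_k\|P_We^k\|^2\le C\zeta^2$.*

*(ii) For $k<l$ we have $|e^l|\le\max\{|e^k|,\|z^k\|,\dots,\|z^{l-1}\|\}$. If $[k,l)$ is complete for the rows, the right hand side can be multiplied by $(1-1/(2C))^{1/2}$.*

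*Proof.* Suppose first that $\|z^\nu\|\le1$ for $k\le\nu<l$. We claim that

$$V(e^k)\le\beta,\quad V_S(e^l)\ge\beta-1,\quad\sum_{k\le\nu<l}t_i^\nu\ge1\qquad\Longrightarrow\qquad L_i\subset S. \tag{16}$$

By Lemma 4, $V(e^\nu)\le\beta$ throughout the interval. We may therefore apply (12) successively for $\nu=l-1,\dots,k$, since each application preserves the lower bound $\beta-1$ for $V_S$. Summing gives

$$2\sum_{k\le\nu<l}\ \sum_{L_i\not\subset S}t_i^\nu\le V_S(e^k)-V_S(e^l)\le1,$$

which proves (16). Note also that multiplying all vectors in (10) by a positive number preserves (10), with the same weights.

(i) By scaling we may take $\zeta=1$; the case $\zeta=0$ follows by letting $\zeta$ decrease to zero. Then $\|e^k\|^2\le V(e^k)\le V(e^0)\le\|e^0\|^2+C$.

The sequence $V(e^k)$ decreases to a limit $V_\infty$. Fix $k$ with $V(e^k)\le\beta=V_\infty+1$. For large $l$, every persistent block has total weight at least one in $[k,l)$. Choose $S$ with $V_S(e^l)=V(e^l)\ge\beta-1$. By (16), $W\subset S$. The inequality $V_S(e^l)\ge\|e^l\|^2$ then gives $\|P_We^l\|^2\le\|P_Se^l\|^2\le C$.

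(ii) If the maximum is zero, all the steps vanish. Otherwise scale it to one. Since $|e|\le1$ is equivalent to $V(e)\le2C$, the first assertion follows from Lemma 4. If the interval is complete, then (16) with $\beta=2C$ shows that $V_S(e^l)<2C-1$ for every $S\ne X$. Thus

$$\frac{\|(I-P_S)e^l\|^2}{2C-c_S}\le1-\frac1{2C-c_S}\le1-\frac1{2C}.$$

For $S=X$ the numerator is zero. □

**Theorem 4.** *For every run of EAC with fixed $\gamma,\varepsilon\in(0,1]$, the following hold.*

*(i) The limits $x^\infty=\lim x^k$ and $y^\infty=\lim y^k$ exist. They satisfy $B_jy^\infty=0$ for every persistent column block and $A_ix^\infty=(b-y^\infty)_i$ for every persistent row block.*

*(ii) If $W=\mathcal R(A^T)$ and $W'=\mathcal R(A)$, then $x^\infty=x^*$.*

*(iii) Let $0=k_0<k_1<\dots<k_N$, where each interval $[k_\nu,k_{\nu+1})$ is complete for the rows and for the columns. Put $\tau=(1-1/(2\max\{C,C'\}))^{1/2}$. Then, whatever the lengths of these intervals,*

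$$\|x^k-x^*\|\le\tau^N\max\big\{\sqrt2\,\|x^0-x^*\|,\ 2\sqrt C\,\|A^\dagger\|\|b\|\big\}\qquad\text{for all }k\ge k_N.$$

*Proof.* (i) By (10) with $z=0$, the norms $\|v^k\|$ do not increase. Lemma 5(i), applied to $A^T$, gives $P_{W'}v^k\to0$. The increments of $(I-P_{W'})v^k$ have norm at most $\|v^0\|\sum_js_j^k$, where $j$ runs over the nonpersistent blocks. These bounds are summable in $k$. Hence $v^k$ converges to some $v^\infty\in\mathcal R(A)$ orthogonal to $W'$. This proves the assertions about $y^k$, and $z^k\to z^\infty=-A^\dagger v^\infty$.

The pairs $(e^k-z^\infty,z^k-z^\infty)$ also satisfy (10). Applying Lemma 5(i) from an index $l$ onward, we obtain

$$\limsup_k\|P_W(e^k-z^\infty)\|\le\sqrt C\,\sup_{k\ge l}\|z^k-z^\infty\|.$$

Letting $l\to\infty$ shows that $P_We^k\to P_Wz^\infty$. By the same lemma, $e^k-z^k$ is bounded. So the increments of $(I-P_W)e^k$ are summable, as above. Therefore $x^k$ converges and $P_W(x^\infty-x^*-z^\infty)=0$. The row equations follow from $A(x^*+z^\infty)=b-y^\infty$.

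(ii) The assumption on $W'$ gives $v^\infty=0$, hence $z^\infty=0$. The assumption on $W$ then gives $e^k=P_We^k\to0$.

(iii) Lemma 5(ii) and (15), applied to $A^T$, yield $\|v^k\|\le\sqrt2\,\tau^\nu\|b\|$ for $k\ge k_\nu$. Put $K=\max\{|e^0|,\sqrt2\|A^\dagger\|\|b\|\}$. Then $\|z^k\|\le K\tau^\nu$ for $k\ge k_\nu$. By Lemma 5(ii) and induction on $\nu$, we get $|e^{k_\nu}|\le K\tau^\nu$, and then $|e^k|\le K\tau^N$ for $k\ge k_N$. The estimate follows from (15). □

**Corollary 1.** *Use exact block corrections, and let each row step be of one of the following types:*

*(a) a step with weights $t_i^k\ge0$ such that $\rho(\sum_it_i^kP_i)\le2-\varepsilon$;*

*(b) an extrapolated step as in [9, 13], with weights*

$$t_i^k=\lambda_kw_i^k\,\frac{\sum_lw_l^k\|r_l\|^2}{\|\sum_lw_l^kr_l\|^2},\qquad w_i^k\ge0,\quad\sum_iw_i^k=1,\quad0\le\lambda_k\le2-\varepsilon,$$

*where the quotient is taken to be one if its denominator vanishes.*

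*Make the same assumption on the column steps. Then $(x^k)$ converges. If every block has infinite total weight, the limit is $x^*$.*

*Proof.* In case (a), $T=\sum_it_i^kP_i$ is positive semidefinite, so $\|Tu\|^2\le(2-\varepsilon)\langle Tu,u\rangle$. This is (3). In case (b), (3) follows by substitution. Now apply Theorem 4. □

Case (a) contains both parts of Theorem 1, since a Kaczmarz sweep is a succession of steps with one nonzero weight. It also shows that the unrelaxed extended block Kaczmarz method converges to $x^*$ in any order that uses each block infinitely often.

We close with four remarks on the assumptions and constants in Theorem 4.

**Remark 2.** For weights prescribed in advance, the spanning condition in (ii) is necessary if the algorithm is to solve (1) for all $b$ and $x^0$ and from every starting index. To see this, start so late that the nonpersistent blocks have total weight at most $1/2$. If $W\ne X$, take $b=0$ and a unit vector $x^0\in X\cap W^\perp$. The increment bound in the proof of (i) gives $\|x^\infty\|\ge1/2$, whereas $x^*=0$. If $W=X$ but $W'\ne\mathcal R(A)$, take a unit vector $b\in\mathcal R(A)$ orthogonal to $W'$. Then $\|y^\infty\|\ge1/2$ and $Ax^\infty=b-y^\infty\ne Ax^*$.

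**Remark 3.** The corrected right hand side can have infinite variation. Let $A=I_2$, with single rows and columns, and let $y^{k-1}=(3/\sqrt k,(-1)^k/k)^T$ for $k\ge1$. These vectors result from exact corrections with the weights $1-\sqrt{k/(k+1)}$ and $1+k/(k+1)$, so both column blocks are persistent. For $\varepsilon=1$, condition (3) reads $\langle y^{k-1}-y^k,y^k\rangle\ge0$. It holds because $9(\sqrt{1+1/k}-1)\ge2/k$. Nevertheless, $\sum_k\|y^{k+1}-y^k\|=\infty$.

**Remark 4.** The finite block families cannot be replaced by arbitrary linear combinations of equations. Let $A=I_2$, $a_k=(\cos\psi_k,\sin\psi_k)^T$ and $a_k^\perp=(-\sin\psi_k,\cos\psi_k)^T$, where $\psi_0=0$ and $\psi_{k+1}-\psi_k=\theta_k=\arctan\big((2k+2)^{-1/2}\big)$. Take $b=a_0$ and $x^0=0$. At step $k$, project $y^k$ onto the line $\langle a_{k+1}^\perp,y\rangle=0$ and $x^k$ onto the line $\langle a_{k+1},x-b^{k+1}\rangle=0$. By induction,

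$$y^k=\eta_ka_k,\qquad x^k-b=\eta_k\Big(\sum_{l<k}\tan\theta_l\Big)a_k^\perp-\eta_ka_k,\qquad\eta_k=\prod_{l<k}\cos\theta_l.$$

Since $\eta_k$ is of order $k^{-1/4}$, each of the two iterations converges for a fixed right hand side. But $\|x^k\|$ grows like $k^{1/4}$.

**Remark 5.** The constant $C$ is exponential in $\ell(X)$, so (iii) is not meant to compete with the rates known for particular controls. In the first bound of Lemma 5(i), exponential growth is unavoidable, even for $A=I_n$ with single rows and $\gamma=\varepsilon=\zeta=1$.

Indeed, starting from zero and using only the first $j$ rows, one can reach a vector $w\in\mathbb R^j$ with $\|w\|^2=(5/4)^{j-1}$. This is clear for $j=1$. At $e=(w,0)$, take $z=(0,-1)$, the weights $t_i=1/2$ for $i\le j$, and $t_{j+1}=\|w\|/2$. With exact corrections this step satisfies (10) and gives $(w/2,-\|w\|/2)$. Projecting the first $j$ coordinates to zero and rebuilding $w$ gives $(w,-\|w\|/2)$, which completes the induction.
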